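# Euclidean Sets of Bounded Doubling Dimension Embed Almost Isometrically in O(log log n) Dimensions

Claude

*Autonomous unpublished manuscript*

A random projection preserves all distances among $n$ points of Euclidean space up to a factor $1\pm\epsilon$ using $O(\epsilon^{-2}\log n)$ coordinates. Linear maps may need $\Omega(\log n)$ coordinates even when the points are intrinsically one-dimensional. We show that nonlinear maps can do exponentially better. Every $n$-point Euclidean set of doubling dimension $K\ge1$ embeds with the same guarantee in $O(\epsilon^{-4}K\log(\epsilon^{-1}\log 2n))$ dimensions. For fixed $\epsilon$, this is within a factor $O(\log\log n)$ of the best possible dimension for every pointset. A randomized algorithm finds the embedding with a number of real-number operations polynomial in $n$, the ambient dimension, $1/\epsilon$ and the logarithm of the aspect ratio.

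## 1. INTRODUCTION

Crumple a length of wire inside a space of a million dimensions. It may now point in a million directions, but it is still a wire. How many coordinates does it take to record the distances between its points?

Let $P$ be a set of $n\ge2$ points in $\mathbb R^d$. Call $f:P\to\mathbb R^k$ an *$\epsilon$-embedding* if for all $x,y\in P$,

$$(1-\epsilon)|x-y|^2\le|f(x)-f(y)|^2\le(1+\epsilon)|x-y|^2 .$$

The standard answer to our question ignores the wire altogether.

LEMMA 1.1 ([15]). *For $0<\epsilon\le1/2$, every $P$ has an $\epsilon$-embedding in $O(\epsilon^{-2}\log n)$ dimensions.*

Achlioptas [2] showed that a matrix of independent random signs provides such an embedding. He motivated the problem by a comparison with the Singular Value Decomposition, which is optimal for the given data in a global sense but may collapse individual distances. Random projection protects every distance, but its guarantee takes no advantage of the data. It is natural to want both: every distance protected, in a dimension close to what the given pointset requires.

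What a pointset requires is bounded below by its *doubling dimension*. This is the least $K\ge1$ such that every ball of $P$ can be covered by $2^K$ balls of $P$ of half the radius. A volume argument shows that an $\epsilon$-embedding needs $\Omega(K)$ dimensions. Lang and Plaut [16], and Gupta, Krauthgamer and Lee [12], asked whether bounded $K$ permits bounded dimension and bounded distortion. Even for bounded $K$ and arbitrary constant distortion, we know of no earlier bound of the form $o(\log n)$.

### 1.1. Our contribution

We show that for fixed $\epsilon$ the volume bound is tight up to a factor $O(\log\log n)$. The *aspect ratio* of $P$ is its largest distance divided by its smallest. In running times we count exact operations on real numbers, including elementary functions and Gaussian samples.

THEOREM 1.1. *Let $P\subset\mathbb R^d$ have $n\ge 2$ points and doubling dimension $K$, and let $0<\epsilon\le1/2$. Then $P$ has an $\epsilon$-embedding in*

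$$k_0=O\!\left(\frac{K}{\epsilon^{4}}\,\log\frac{\log 2n}{\epsilon}\right)$$

*dimensions. One can be found in expected time polynomial in $n$, $d$, $1/\epsilon$ and the logarithm of the aspect ratio.*

The dimension $k_0$ depends on neither $d$ nor the aspect ratio.

**Instance optimality.** Suppose $P$ embeds with distortion $D$ in a normed space of dimension $k^*$. Comparing volumes there, a ball of $P$ of radius $R$ contains at most $(1+4D)^{k^*}$ points at mutual distances at least $R/2$. Hence $K\le k^*\log_2(1+4D)$, which gives the following.

COROLLARY 1.1. *Fix $\epsilon\in(0,1/2]$ and $D\ge1$. If $P\subset\mathbb R^d$ embeds with distortion $D$ in some $k^*$-dimensional normed space, then the algorithm of Theorem 1.1 finds an $\epsilon$-embedding in $O(k^*\log\log n)$ dimensions. In particular, it approximates the least dimension of an $\epsilon$-embedding within a factor $O(\log\log n)$.*

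**Exponential dependence on the dimension.** Many geometric algorithms pay a factor $2^{O(k)}$ in dimension $k$. After Lemma 1.1 that factor is polynomial in $n$. After Theorem 1.1 it is polylogarithmic, provided $K$ and $\epsilon$ are fixed.

**Nonlinearity.** Linear maps cannot achieve this, as Indyk and Naor [13] essentially observed. Let $v_1,v_2,\dots$ be a $\frac1{10}$-net of the unit sphere of $\mathbb R^d$ with at most $21^d$ points, and let $P=\{0\}\cup\{4^iv_i\}_i$. Its distances are within a constant factor of those of $\{0\}\cup\{4^i\}_i$, so $K=O(1)$. But a linear $\epsilon$-embedding nearly preserves the length of every $v_i$, and so is injective on $\mathbb R^d$. It therefore needs $d=\Omega(\log n)$ dimensions.

**Limitations.** Our map depends on $P$ and is defined only on $P$. We do not claim that the factors $\epsilon^{-4}$ and $\log\log n$ are optimal.

## 2. PREVIOUS WORK

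For worst-case pointsets the order of the dimension is settled. Larsen and Nelson [17] showed that Lemma 1.1 is optimal over almost the whole range of $\epsilon$, and Jain [14] obtained the sharp upper bound in the full range. Data-dependent linear maps have also been studied, for instance in [7], but they are subject to the example above.

Earlier results in terms of the doubling dimension relax the guarantee in one of three ways.

[1, 9]: These apply to all doubling metrics, but the distortion grows with $n$. Chan, Gupta and Talwar reach dimension $O(K\log\log n)$ with distortion $O(\log n/\sqrt{\log\log n})$. Abraham, Bartal and Neiman reach dimension $O(K)$ with polylogarithmic distortion.

[5, 11]: Following Assouad [4], these preserve the "snowflaked" distances $|x-y|^\alpha$ for a fixed $\alpha<1$. For Euclidean sets, Bartal, Recht and Schulman, and Gottlieb and Krauthgamer, obtain distortion $1+\epsilon$ in a dimension independent of $n$. Their bounds do not extend to $\alpha=1$.

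[13]: Indyk and Naor show that a random projection to a dimension independent of $n$ preserves the approximate nearest neighbor of a query. It need not preserve all distances.

We also recall a 2026 OpenAI preprint announcing a negative answer to the question of Lang and Plaut. That would make some dependence on $n$ unavoidable in Theorem 1.1. We have not checked it and do not use it.

Several of our ideas are borrowed. Treating scales separately, wrapping coordinates around circles, and applying the Local Lemma all appear in the embedding literature above. Repairing a map that is too short by adding fast oscillations in normal directions is due to Nash [19]. Flattening a map without increasing its Lipschitz constant is in the spirit of Bate [6], and our use of optimal transport for it was suggested by Serre's work on divergence-free tensors [20]. What we add is the quantitative, dimension-free flattening of Lemma 6.1, and a random version of Nash's step whose errors do not accumulate, Lemma 6.2.

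## 3. SOME INTUITION

Within a ball, and over a range of scales of ratio $\Lambda$, the set $P$ looks like $\Lambda^{O(K)}$ points. A random projection to $O(\epsilon^{-2}K\log\Lambda)$ dimensions handles those. We would like to draw a fresh projection for each ball and each range of scales.

The obstacle is that small scales inherit the choices made at large ones. If $P$ contains a finely sampled segment, the image of the whole segment constrains the images of its pieces. A linear map carries *every* direction down to all smaller scales, and this is why it pays for all $\binom n2$ pairs.

Our plan is to carry down only a few directions. We perturb the identity map of $P$ so that its derivative has effective rank $O(K\log\Lambda)$ everywhere. Since this is repeated at many scales, the derivative must have norm at most $1$, and no larger constant will do.

Such a perturbation comes from a statistical fact. For any $N$ points there is a *1-Lipschitz* estimator that recovers each of them from standard Gaussian noise with mean squared error $2\log N$. An estimator that removes nearly all of the noise must ignore nearly all directions.

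After flattening, the map is too short at small scales, and we restore the missing length with a fresh random projection. That projection has errors of order $\epsilon$, which we cannot afford to add up over the scales. We therefore damp it in the directions the map already uses, and restore slightly less than what is missing. Its errors are then proportional to the missing length, so they never make the map too long.

The remaining errors are $O(1/\Lambda)$ per stage. We can start afresh every $O(\epsilon^{-1}\log n)$ stages, so $\Lambda$ need only be polynomial in $\epsilon^{-1}\log n$. Its logarithm is the $\log\log n$ of the theorem.

## 4. PRELIMINARIES

### 4.1. Notation and quoted results

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. When a pair $x,y\in P$ is under discussion,

$$t=|x-y|\qquad\text{and}\qquad \Delta F=F(y)-F(x)$$

for any function $F$ on $P$. A vector written $O(t)$ has norm $O(t)$.

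A *$\mu$-net* is a maximal subset with mutual distances at least $\mu$. By the doubling property, a ball of $P$ of radius $R\ge\mu$ contains at most $(4R/\mu)^K$ points at such distances. Also $K\le\log_2n$.

Our parameters are

$$q=\lceil1/\epsilon\rceil,\quad m=16q,\quad \Lambda=C_0\,\epsilon^{-2}\log^22n,\quad \rho=60K\log\Lambda,\quad k=\lceil C_1\epsilon^{-2}mK\log\Lambda\rceil .$$

Here $C_0,C_1$ are large absolute constants. The constants in the error terms below depend on neither. In particular we may assume $\Lambda\ge8\log 2n$ and $\Lambda\ge8\sqrt\rho$. The final dimension will be $k_0=qk$.

We use the following known results.

**Gaussian matrices.** Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries. A function of $\Gamma$ that is 1-Lipschitz in Frobenius norm differs from its mean by more than $\tau$ with probability at most $2e^{-k\tau^2/2}$. For fixed matrices with $\|S_1\|,\|S_2\|\le1$, the Chevet–Gordon inequality (see [22]) gives

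$$\mathbf E\|S_2^T\Gamma S_1\|\le\big(\|S_1\|_F+\|S_2\|_F\big)/\sqrt k. \tag{1}$$

**The Local Lemma** [18]. Consider finitely many events determined by independent variables. Suppose there are weights $p_E\in(0,1)$ with $\Pr[E]\le p_E\prod_{E'}(1-p_{E'})$, where $E'$ ranges over the other events sharing a variable with $E$. Then all the events can be avoided. Resampling finds such an outcome in at most $\sum_Ep_E/(1-p_E)$ expected steps.

**Optimal transport.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $W_2$ the quadratic transport distance. All measures below have finite second moments.

- (T1) If $T$ is the gradient of a convex function and carries $\gamma$ to $\nu$, then $\int|T(z)-z|^2d\gamma=W_2(\gamma,\nu)^2$ [23, Theorem 2.12].
- (T2) If $\nu\le N\gamma$ is a probability measure, then $W_2(\gamma,\nu)^2\le2\log N$. This follows from Talagrand's inequality [21], since $\nu$ has relative entropy at most $\log N$.
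- (T3) A smooth probability density $e^{-U}$ with $\nabla^2U\preceq I$ is carried to $\gamma$ by a 1-Lipschitz gradient of a convex function. This is Caffarelli's contraction theorem [8], in the form stated in [10].

### 4.2. Two elementary maps

LEMMA 4.1. *For every $a>0$ there are unit vectors $\chi(x)=(\chi_\alpha(x))_{\alpha\in P}$, for $x\in P$, such that $\chi_\alpha(x)=0$ unless $|x-\alpha|<a$, and $|\Delta\chi|\le\Lambda t/a$.*

**Proof.** Let $R=a/\log2n$, let $w_\alpha(x)=\max\{e^{-|x-\alpha|/R}-\frac1{2n},0\}$, and let $\chi=w/|w|$. Note that $|w(x)|\ge w_x(x)\ge\frac12$.

If $t\le R$, then $|\Delta w_\alpha|\le(2t/R)(w_\alpha(x)+\frac1{2n})$. Hence $|\Delta w|\le(4t/R)|w(x)|$ and $|\Delta\chi|\le8t/R$. The last bound is trivial when $t>R$. □

LEMMA 4.2. *For every $s>0$ there is a smooth map $\Phi$ from $\mathbb R^d$ to $\mathbb R^{O(d^2)}$ such that $|\Phi|=s$ and $D\Phi^TD\Phi=I$ everywhere, and $D\Phi$ is $(2/s)$-Lipschitz in operator norm.*

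**Proof.** Let $\Omega\subseteq\{-1,+1\}^d$ be a 4-wise independent family of size $O(d^2)$ [3]. For uniform $\omega\in\Omega$, we have $\mathbf E(\omega\cdot v)^2=|v|^2$ and $\mathbf E(\omega\cdot v)^4\le3|v|^4$, as in [2]. Take

$$\Phi(x)=s\,|\Omega|^{-1/2}\big(\cos(\omega\cdot x/s),\ \sin(\omega\cdot x/s)\big)_{\omega\in\Omega}.$$

The first two claims are immediate. For the third,

$$|(D\Phi(y)-D\Phi(x))v|^2\le s^{-2}\,\mathbf E\big[(\omega\cdot v)^2(\omega\cdot(y-x))^2\big]\le3s^{-2}|v|^2|y-x|^2. \qquad\square$$

## 5. FROM ONE STAGE TO ALL SCALES

We build the embedding from large scales to small ones, keeping track of an approximate derivative. An *$(r,\eta)$-draft* is a pair of maps $f:P\to\mathbb R^k$ and $L:P\to\mathbb R^{k\times d}$ such that for all $x,y\in P$,

$$\|L(x)\|\le1,\qquad\|L(x)\|_F^2\le16\rho,\qquad\|\Delta L\|\le t/r, \tag{2}$$

$$|\Delta f-L(x)(y-x)|\le\eta t\quad\text{if }t\le r. \tag{3}$$

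Let $\kappa=\Lambda/(\Lambda+1)$. The next lemma, proved in Section 6, performs one stage.

LEMMA 5.1. *Let $(f,L)$ be an $(r,\eta)$-draft with $\eta\le\epsilon$, and let $r'=\Lambda^{-m}r$. There is an $(r',\eta+O(1/\Lambda))$-draft $(f',L')$ such that*

*(a) $|f'(x)-\kappa f(x)|\le r/\Lambda$ for all $x$;*

*(b) $|\Delta f'|=O(t)$ if $r'<t\le r$;*

*(c) $|\Delta f'|=(1+O(\epsilon))\,t$ if $\Lambda^8r'\le t\le\Lambda^{-8}r$.*

**Proof of Theorem 1.1.** We prove existence here, and treat the running time at the end of Section 7.

A pair has *level* $\ell\in\mathbb Z$ if $\Lambda^{-\ell-1}<t\le\Lambda^{-\ell}$. Let $W=m\lceil\log n\rceil$. A *window* is a range of levels $[b,b+qW)$. A level $\ell$ in this window is *good* if

$$8\le(\ell-b)\bmod m\le m-9\qquad\text{and}\qquad\ell-b<(q-1)W. \tag{4}$$

*One window.* Let $J=qW/m$ and $r_j=\Lambda^{-b-jm}$. Start from the $(r_0,0)$-draft $f_0=0$, $L_0=0$, and apply Lemma 5.1 $J$ times to obtain $f_1,\dots,f_J$. Since $J/\Lambda=O(\epsilon/C_0)$, the error $\eta$ stays below $\epsilon$, and $\kappa^J\ge1-\epsilon$. By (a),

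$$|f_J(x)-\kappa^{J-j}f_j(x)|\le2r_j/\Lambda\qquad(0\le j\le J). \tag{5}$$

A pair whose level is in the window has $r_j<t\le r_{j-1}$ for some $j\ge1$. By (5), (b) and (c), it satisfies $|\Delta f_J|=O(t)$, and $|\Delta f_J|=(1+O(\epsilon))t$ if the level is good. By (5) with $j=0$, the image of $f_J$ has diameter at most $4r_0/\Lambda$. By (2) and (3), $|\Delta f_J|\le2r_J$ whenever $t\le r_J$.

Next we merge the pairs with $t\le r_J$. For each $x\in P$ in turn, move every image point a distance $2r_J$ toward the current image of $x$, stopping if it arrives. Each such move is 1-Lipschitz, because it is a translate of the identity minus the projection onto a ball. Call the resulting map $F_b$.

Then $\Delta F_b=0$ whenever $t\le r_J$, and no distance has increased. Each point has moved by at most $2nr_J$. Good pairs have $t>\Lambda^Wr_J\ge4n\Lambda r_J$, so they still satisfy $|\Delta F_b|=(1+O(\epsilon))t$.

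*All windows.* For $0\le i<q$, let $b_i=i(W+16)$. The windows with $b\equiv b_i\pmod{qW}$ partition the levels. Let $F^{(i)}$ be the sum of $F_b$ over those of them that contain the level of some pair.

Consider a pair in the window starting at $b$. Earlier windows contribute $0$ to $\Delta F^{(i)}$. Later windows contribute $O(\Lambda^{-b-qW-1})=O(t/\Lambda)$ in total, by the diameter bound. Thus $|\Delta F^{(i)}|=O(t)$ always, and $|\Delta F^{(i)}|=(1+O(\epsilon))t$ when the level is good.

*Averaging.* Fix a level. Since $b_i\equiv16i\pmod m$, the first condition in (4) fails for exactly one $i$. The $b_i$ lie in $[0,qW)$ and are more than $W$ apart, so the second condition fails for at most two. Therefore $F=q^{-1/2}(F^{(0)},\dots,F^{(q-1)})$ satisfies

$$|\Delta F|^2=(1+O(\epsilon)+O(1/q))\,t^2$$

for every pair. Its dimension is $qk=O(\epsilon^{-4}K\log\Lambda)$. Dividing $\epsilon$ by a constant gives the stated guarantee. □

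## 6. ONE STAGE

We need two lemmas, both proved in Section 7. The first provides a perturbation $x\mapsto x+u(x)$ of the identity whose approximate derivative $A$ is a contraction of small Frobenius norm.

LEMMA 6.1. *For every $\sigma>0$ there are $u:P\to\mathbb R^d$ and $A:P\to\mathbb R^{d\times d}$ such that for all $x,y\in P$,*

*(i) $|u(x)|\le\Lambda\sigma$, $\ \|A(x)\|\le1$ and $\|A(x)\|_F^2\le\rho$;*

*(ii) $|\Delta u|\le3t$ and $\|\Delta A\|_F\le\Lambda t/\sigma$;*

*(iii) $|\Delta u-(A(x)-I)(y-x)|\le3t/\Lambda^2$ if $t\le\sigma/\Lambda^3$.*

The second restores missing length. Its important feature is that the norm bound in (i) has no error of order $\epsilon$.

LEMMA 6.2. *Let $L$, $V$, $A$ be fixed matrices with $d$ columns and operator norm at most 1, where $L$ has $k$ rows and $A$ has $d$ rows. Suppose*

$$\|L\|_F^2\le16\rho,\qquad\|A\|_F^2\le\rho,\qquad\|L^TL+V^TV-I\|\le2\Lambda^{-2}.$$

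*Let $v$ be a fixed unit vector, let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, and put*

$$M=L+(1-\epsilon)(I-LL^T)\,\Gamma V .$$

*With probability $1-e^{-\Omega(\epsilon^2k)}$,*

*(i) $\|MA\|\le1+\Lambda^{-2}$ and $\|MA\|_F\le3\sqrt\rho$;*

*(ii) $|Mv|=1+O(\epsilon)$.*

**Proof of Lemma 5.1.** Rescale $P$ and $f$ so that $r=1$.

*Step 1: the missing length, in high dimension.* For each $\alpha\in P$ choose a $d\times d$ matrix $B_\alpha$ with $B_\alpha^TB_\alpha=I-L(\alpha)^TL(\alpha)$. Take $\chi$ from Lemma 4.1 with $a=\Lambda^{-2}$, and $\Phi$ from Lemma 4.2 with $s=\Lambda^{-5}$. Define a vector and a matrix, each with one block of rows for every $\alpha\in P$:

$$H(x)=\big(\chi_\alpha(x)\,\Phi(B_\alpha x)\big)_\alpha,\qquad V(x)=\big(\chi_\alpha(x)\,D\Phi(B_\alpha x)B_\alpha\big)_\alpha .$$

Then $V(x)^TV(x)=\sum_\alpha\chi_\alpha(x)^2B_\alpha^TB_\alpha$. So $\|V(x)\|\le1$ and, by (2),

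$$\|L(x)^TL(x)+V(x)^TV(x)-I\|\le2\Lambda^{-2}. \tag{6}$$

Since $|\Delta\chi|\le\Lambda^3t$, the change in $\chi$ contributes at most $t/\Lambda^2$ to $\Delta H$ and at most $\Lambda^3t$ to $\Delta V$. Lemma 4.2 therefore gives

$$|H|=\Lambda^{-5},\quad|\Delta H|\le2t,\quad\|\Delta V\|\le3\Lambda^5t,\quad|\Delta H-V(x)(y-x)|\le(\Lambda^{-2}+\Lambda^5t)\,t. \tag{7}$$

*Step 2: flattening.* Take $u,A$ from Lemma 6.1 with $\sigma=\Lambda^{3-m}\le\Lambda^{-8}$, and put

$$\tilde H(x)=H(x)+V(x)u(x),\qquad\tilde f(x)=f(x)+L(x)u(x).$$

The vectors $(\Delta V)u(y)$ and $(\Delta L)u(y)$ are $O(\Lambda^6\sigma t)=O(t/\Lambda^2)$. Hence

$$\Delta\tilde H=\Delta H+V(x)\Delta u+O(t/\Lambda^2),\qquad\Delta\tilde f=\Delta f+L(x)\Delta u+O(t/\Lambda^2).$$

In particular $|\Delta\tilde H|=O(t)$ for all pairs, and $|\Delta\tilde f|=O(t)$ if $t\le1$. Also $|\tilde H|\le2\Lambda^{-5}$.

Call a pair *middle* if $\Lambda^{6-m}\le t\le\Lambda^{-7}$, and *fine* if $t\le\Lambda^{-m}=r'$. Define

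$$v_{xy}=\begin{cases}y-x&\text{for a middle pair,}\\A(x)(y-x)&\text{for a fine pair.}\end{cases}$$

In both cases $y-x+\Delta u=v_{xy}+O(t/\Lambda^2)$, by parts (i) and (iii) of Lemma 6.1 respectively. So (3) and (7) give, for these pairs,

$$\Delta\tilde H=V(x)v_{xy}+O(t/\Lambda^2),\qquad|\Delta\tilde f-L(x)v_{xy}|\le(\eta+O(\Lambda^{-2}))\,t. \tag{8}$$

*Step 3: projection.* Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, with one block of columns for each $\alpha\in P$. Put $N(x)=(1-\epsilon)(I-L(x)L(x)^T)$, so that $\|N\|\le1$ and $\|\Delta N\|\le2t$. Define, pointwise on $P$,

$$f^*=\tilde f+N\Gamma\tilde H,\qquad M=L+N\Gamma V,\qquad L^*=MA .$$

We impose two kinds of conditions on $\Gamma$.

The *crude conditions* concern all points and all ordered pairs. They require $\|\Gamma Y\|_F\le\Lambda\|Y\|_F$, where $Y$ is any of

$$\tilde H(x),\qquad\Delta\tilde H,\qquad\Delta\tilde H-V(x)v_{xy}\ \text{(when defined)},\qquad V(x)A(x),\qquad\Delta(VA).$$

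There are at most $5n^2$ of these. Since $\mathbf E\|\Gamma Y\|_F\le\|Y\|_F$, each fails with probability at most $2e^{-(\Lambda-1)^2/2}\le1/(40n^2)$.

The *sharp conditions* concern a $\mu$-net $Z$ of $P$, where $\mu=\Lambda^{-m-2}$. The condition at $z\in Z$ requires

$$\|L^*(z)\|\le1+\Lambda^{-2},\qquad\|L^*(z)\|_F\le3\sqrt\rho, \tag{9}$$

and, for every $z'\in Z$ within distance 2 of $z$,

$$|M(z)(z'-z)|=(1+O(\epsilon))|z'-z|,\qquad|\Gamma(\tilde H(z')-\tilde H(z))|\le2|\tilde H(z')-\tilde H(z)|. \tag{10}$$

Let $D_0=2(24/\mu)^K=\Lambda^{O(mK)}$. By (6), Lemma 6.2 and a union bound over $z'$, each sharp condition fails with probability at most $D_0e^{-\Omega(\epsilon^2k)}$. By the choice of $k$, this is at most $1/(8D_0)$.

The blocks of $\tilde H(x)$ and $V(x)$ vanish unless $|x-\alpha|<\Lambda^{-2}$. So the sharp condition at $z$ involves only blocks of $\Gamma$ with $|\alpha-z|\le3$. A crude condition involves only blocks with $\alpha$ within distance 1 of $x$ or $y$. Consequently every condition shares blocks with at most $D_0$ sharp conditions.

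Give weight $1/(2D_0)$ to each sharp failure and $1/(10n^2)$ to each crude failure. Every product in the Local Lemma is then at least $1/4$, so its hypothesis holds. Fix a $\Gamma$ satisfying all the conditions.

*Step 4: verification.* We claim that $(f',L')=(\kappa f^*,\kappa L^*)$ works. First, $|f^*-f|\le\Lambda\sigma+2\Lambda^{-4}\le1/\Lambda$, which gives (a).

Next, $|(\Delta N)\Gamma\tilde H(y)|\le4t/\Lambda^4$, so

$$\Delta f^*=\Delta\tilde f+N(x)\,\Gamma\Delta\tilde H+O(t/\Lambda^4). \tag{11}$$

By the crude conditions, $|\Delta f^*|=O(\Lambda t)$ whenever $t\le1$. Combining them with (8) and (11), for middle and fine pairs we get

$$|\Delta f^*-M(x)v_{xy}|\le(\eta+O(1/\Lambda))\,t. \tag{12}$$

For fine pairs $M(x)v_{xy}=L^*(x)(y-x)$. This proves (3) for the new draft.

By (2), (7) and Lemma 6.1, both $\Delta(LA)$ and $\Delta(VA)$ have Frobenius norm $O(\Lambda t/\sigma)$. Now

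$$\Delta L^*=\Delta(LA)+N(x)\,\Gamma\Delta(VA)+(\Delta N)\,\Gamma V(y)A(y),$$

so the crude conditions give $\|\Delta L^*\|_F=O(\Lambda^2t/\sigma)=O(\Lambda^{m-1}t)$. This is at most $t/r'$. It also shows that $L^*(x)$ is within $O(\Lambda^{-3})$ of its value at the nearest net point, in Frobenius norm. By (9), $\|L^*(x)\|\le1/\kappa$ and $\|L^*(x)\|_F\le4\sqrt\rho$. This proves (2) for the new draft.

Finally, let $r'<t\le1$, and let $z,z'\in Z$ be within $\mu$ of $x,y$ respectively. Replacing $(x,y)$ by $(z,z')$ changes $t$, $\Gamma\Delta\tilde H$ and $\Delta f^*$ by $O(\Lambda\mu)=O(t/\Lambda)$. The second part of (10) therefore gives $|\Gamma\Delta\tilde H|=O(t)$, and (11) gives (b).

If $t$ lies in the range of (c), then $(z,z')$ is a middle pair. Applying (12) and the first part of (10) to that pair gives (c). □

## 7. FLATTENING AND TAIL BOUNDS

Lemma 6.1 rests on the estimator promised in Section 3. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$.

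LEMMA 7.1. *For every nonempty finite $Y\subset\mathbb R^d$ and $\sigma>0$ there is a 1-Lipschitz map $h:\mathbb R^d\to\mathbb R^d$ such that for all $y\in Y$,*

$$\mathbf E|h(y+\sigma G)-y|^2\le2\sigma^2\log|Y| .$$

**Proof.** By scaling, let $\sigma=1$. The uniform mixture of the laws of $y+G$, for $y\in Y$, has density $e^{-U}$, where

$$U(z)=\tfrac12|z|^2-\log\sum_{y\in Y}e^{y\cdot z-|y|^2/2}+\text{const}.$$

The logarithm of the sum is convex, so $\nabla^2U\preceq I$. By (T3), the mixture is carried to $\gamma$ by a 1-Lipschitz gradient $T$ of a convex function. The Jacobian of $T$ is almost everywhere symmetric with eigenvalues in $[0,1]$. Hence $h(z)=z-T(z)$ is 1-Lipschitz.

Let $\nu_y$ be the law of $T(y+G)$. These laws average to $\gamma$, so $\nu_y\le|Y|\gamma$. The map $z\mapsto T(y+z)$ is also the gradient of a convex function, and it carries $\gamma$ to $\nu_y$. By (T1) and (T2),

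$$\mathbf E|h(y+G)-y|^2=\mathbf E|G-T(y+G)|^2=W_2(\gamma,\nu_y)^2\le2\log|Y|. \qquad\square$$

**Proof of Lemma 6.1.** We construct the maps locally and then patch them together. Let $a=\Lambda^4\sigma$.

For $\alpha\in P$, let $Y_\alpha$ be a $\sigma$-net of the ball of $P$ of radius $2a$ about $\alpha$. Then $|Y_\alpha|\le\Lambda^{5K}$. Take $h_\alpha$ from Lemma 7.1. Since $h_\alpha$ is 1-Lipschitz, every $z\in\mathbb R^d$ within $2\sigma$ of $Y_\alpha$ satisfies

$$\big(\mathbf E|h_\alpha(z+\sigma G)-z|^2\big)^{1/2}\le\sigma\sqrt{10K\log\Lambda}+4\sigma\le\sigma\sqrt\rho. \tag{13}$$

The map $g_\alpha(z)=\mathbf E\,h_\alpha(z+\sigma G)$ is smooth and 1-Lipschitz. Put $u_\alpha(z)=g_\alpha(z)-z$ and $A_\alpha=Dg_\alpha$. Then $u_\alpha$ is 2-Lipschitz and $\|A_\alpha\|\le1$.

Write $e=h_\alpha(z+\sigma G)-z$. Differentiating the Gaussian density gives, for any unit vector $v$,

$$A_\alpha(z)=\sigma^{-1}\,\mathbf E\big[e\,G^T\big],\qquad\partial_vA_\alpha(z)=\sigma^{-2}\,\mathbf E\big[e\,((G\cdot v)G-v)^T\big].$$

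Subtracting $z$ in the definition of $e$ is harmless here, because $G$ and $(G\cdot v)G-v$ have mean zero. Their covariance matrices are $I$ and $I+vv^T\preceq2I$. Apply Bessel's inequality to each coordinate of $e$ and use (13). Within $2\sigma$ of $Y_\alpha$ we obtain

$$|u_\alpha|\le\sigma\sqrt\rho,\qquad\|A_\alpha\|_F\le\sqrt\rho,\qquad\|\partial_vA_\alpha\|_F\le\sqrt{2\rho}/\sigma. \tag{14}$$

Take $\chi$ from Lemma 4.1 with this $a$, and define on $P$

$$u=\sum_\alpha\chi_\alpha^2\,u_\alpha,\qquad A=\sum_\alpha\chi_\alpha^2\,A_\alpha .$$

These are convex combinations, so (i) holds, and in fact $|u|\le\sigma\sqrt\rho$. Moreover,

$$\Delta u=\sum_\alpha\chi_\alpha(x)^2\,\Delta u_\alpha+\sum_\alpha\Delta(\chi_\alpha^2)\,u_\alpha(y),\qquad\sum_\alpha|\Delta(\chi_\alpha^2)|\le\frac{2t}{\Lambda^3\sigma}, \tag{15}$$

and $\Delta A$ decomposes in the same way.

Suppose $t\le a$. For every $\alpha$ contributing to (15), both $x$ and $y$ lie within $2a$ of $\alpha$, so (14) holds at both. The second sum in (15) then has norm at most $2\sqrt\rho\,t/\Lambda^3\le t/\Lambda^2$, and $|\Delta u|\le(2+\Lambda^{-2})t$. If instead $t>a$, then $|\Delta u|\le2\sigma\sqrt\rho\le t$.

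Suppose $t\le\sigma$. Then (14) holds on the whole segment from $x$ to $y$, and so $\|\Delta A\|_F\le2\sqrt\rho\,t/\sigma$. For $t>\sigma$ the same bound follows from (i). This proves (ii).

Finally, if $t\le\sigma/\Lambda^3$, then Taylor's theorem and (14) give

$$|\Delta u_\alpha-(A_\alpha(x)-I)(y-x)|\le\sqrt\rho\,t^2/\sigma\le t/\Lambda^2 .$$

Together with (15), this proves (iii), even with 2 in place of 3. □

**Proof of Lemma 6.2.** We measure the random terms against the room left under the desired bound. That room is the positive definite matrix

$$Q=(1+2\Lambda^{-2})I-A^TL^TLA .$$

Put $N_0=I-LL^T$, and

$$S_1=VAQ^{-1/2},\qquad S_2=N_0LAQ^{-1/2}.$$

The hypotheses give $A^TV^TVA\preceq Q$. Also $L^TN_0^2L=L^TL(I-L^TL)^2\preceq I-L^TL$, so $A^TL^TN_0^2LA\preceq Q$. Thus $\|S_1\|,\|S_2\|\le1$. Since $I\preceq Q+A^TL^TLA$, for $i=1,2$ we have

$$\|S_i\|_F^2\le\|S_iQ^{1/2}\|_F^2+\|S_iA^TL^T\|_F^2\le2\|A\|_F^2\le2\rho .$$

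Now $\sqrt{\rho/k}=O(\epsilon/\sqrt{C_1})$. Apply (1) as stated, and again with the $k\times k$ identity in place of $S_2$. By concentration, with probability $1-e^{-\Omega(\epsilon^2k)}$,

$$\|S_2^T\Gamma S_1\|\le\epsilon/4,\qquad\|\Gamma S_1\|\le1+\epsilon/4,\qquad\|\Gamma VA\|_F\le2\sqrt\rho .$$

Expanding the square,

$$(MA)^TMA=A^TL^TLA+Q^{1/2}XQ^{1/2},$$

where

$$X=(1-\epsilon)\big(S_2^T\Gamma S_1+S_1^T\Gamma^TS_2\big)+(1-\epsilon)^2S_1^T\Gamma^TN_0^2\,\Gamma S_1 .$$

On the event above, $\|X\|\le\epsilon/2+(1-\epsilon)^2(1+\epsilon/4)^2\le1$. Hence

$$(MA)^TMA\preceq A^TL^TLA+Q=(1+2\Lambda^{-2})I .$$

Also $\|MA\|_F\le\|LA\|_F+\|\Gamma VA\|_F\le3\sqrt\rho$. This proves (i).

For (ii), the vector $\xi=\Gamma Vv$ has independent $N(0,|Vv|^2/k)$ coordinates. Thus $\mathbf E|\xi|=|Vv|+O(k^{-1/2})$ and $\mathbf E|L^T\xi|\le4\sqrt{\rho/k}$. With probability $1-e^{-\Omega(\epsilon^2k)}$, both $\big||\xi|-|Vv|\big|$ and $|L^T\xi|$ are at most $\epsilon$. In that case $Mv=Lv+\xi+O(\epsilon)$ and $|Lv\cdot\xi|\le\epsilon$, so

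$$|Mv|^2=|Lv|^2+|Vv|^2+O(\epsilon)=1+O(\epsilon). \qquad\square$$

**The running time in Theorem 1.1.** Scale $P$ so that its smallest distance is 1. Four observations complete the proof.

- The algorithm need not be told $K$. For each center and each distance $R$ occurring in $P$, greedily compute an $R/2$-net of the ball of radius $R$. The binary logarithm of the largest net size lies between $K$ and $\min\{3K,\log_2 n\}$, and can be used in place of $K$.

- At most $qn^2$ windows are used, each with $q\lceil\log n\rceil$ stages. Every such window contains the level of a pair. So the logarithms of all scales involved are polynomially bounded.

- The transport maps are needed only to prove existence. Conditions (i)–(iii) of Lemma 6.1 are $O(n^2)$ convex constraints on the entries of $u(x)$ and $A(x)$, each bounding a norm of an affine expression. Multiplying the $A$ from our proof by $1-\Lambda^{-3}$ leaves slack in all of them. The feasible set therefore contains a ball, and lies in a ball, whose radii have polynomially bounded logarithms. The ellipsoid method finds a feasible point in polynomial time.

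- Each condition on $\Gamma$ can be checked in polynomial time, and the Local Lemma supplies $\Gamma$ after $O(n)$ expected resamplings. All other steps are explicit. □
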